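# The Value of a Perfect Ranker in Contextual Sleeping Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a contextual bandit it is enough to know which rewards are larger than which. The same holds in a sleeping bandit with fairness constraints and no contexts. We ask what such a perfect ranker is worth when contexts and fairness constraints are combined. If the constraints leave a relative slack $\varepsilon$, the best fraction of the fair optimum that can be guaranteed is exactly $1/(H_{k-1}+\frac1{k\varepsilon})$, where $k=\lfloor1/\varepsilon\rfloor$ and $H_k$ is the $k$-th harmonic number. With $N$ arms and no assumption on the slack, it is $(1+o(1))/\ln N$, even if the arms sleep independently. Without sleeping it is a constant. One virtual-queue algorithm attains these guarantees online, without seeing a reward or knowing the distribution of contexts and availability. We also show that recovering the rest from reward feedback costs a regret of order $(mT)^{2/3}$, up to a logarithmic factor, over $T$ rounds with $m$ plays each.**

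***Index Terms*—Contextual Bandits, Sleeping Bandits, Fairness, Ordinal Information, Lyapunov Optimization**

## I. Introduction

In a combinatorial sleeping bandit with fairness constraints, a player selects up to $m$ of the available arms in each round, and each arm must be selected in a prescribed fraction of the rounds [2]. The work [1] adds contexts to this model. Its algorithm, CLFC, selects arms by the sum of a fairness queue and a numerical reward estimate.

Neither ingredient needs numerical estimates on its own. Without fairness constraints, the best policy gives each user the highest-ranked available arms. Without contexts, the best fair policy depends only on the order of the mean rewards (Section III-C). This is useful because a recommender may rank well and still be poorly calibrated. In [1], for instance, the movie ratings had to be perturbed to bring them closer to a linear model.

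The combination is different. Take two equally likely users and two arms, each of which must be played half of the time. The first user values the arms at (high, middle), and the second at (middle, low). A fair policy can earn the average of high and low, or it can earn middle. The ranking does not say which is better.

In this paper, we ask how much of the fair optimum can be earned from a perfect ranking alone. The answers are as follows.

| Setting | Best guaranteed fraction |
|---|---|
| No fairness constraints, or no contexts | $1$ |
| No sleeping | $1/2$ if $m=1$, and in $[1/3,1/2]$ for all $m$ |
| Slack $\varepsilon$, with $k=\lfloor1/\varepsilon\rfloor$ | exactly $1/(H_{k-1}+\frac1{k\varepsilon})$ |
| $N$ arms, any feasible constraints | $(1+o(1))/\ln N$ |

The last two rows are the main results. They do not depend on the number of user types or on the range of the rewards. An unbounded loss requires contexts, fairness and sleeping together.

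Our algorithm, Rank-Only Fair Selection (ROFS), keeps the selection rule of CLFC but replaces the reward estimates with a second family of queues. Its analysis rests on a rounding argument. The top $m$ arms remain the top $m$ when all indices pass through a monotone function. Hence the fairness queues, suitably rounded, give dual bounds for every calibration of the ranker at once.

Section II reviews earlier work and Section III states the problem. Section IV describes ROFS, Section V contains the theorems, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Related Work

Minimum selection fractions for sleeping arms were introduced in [2] and combined with linear contexts in [1]. Later work obtains square-root regret under more general long-term constraints [4], [5]. In [6], contexts are shown to remove the free exploration that minimum-revenue constraints otherwise provide. All of these algorithms estimate numerical rewards. Without constraints, an unknown monotone link between a linear score and the reward still permits square-root regret under assumptions on the contexts [7]. Theorem 5 shows that with fairness constraints this can fail even when the score is known.

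Optimization from ordinal information has been studied for matchings [8], [9]. The closest work is that of Chakrabarty and Swamy [10], who approximate, for all $r$ at once, the largest number of agents that can receive one of their top $r$ outcomes. They obtain the factor $2$ for one-sided matching and a factor logarithmic in the number of agents in general. Our agents are the users, whose number is unbounded. We replace it with the number of arms or the inverse slack, find the sharp constants, and work online.

The value $1/2$ for a single play without sleeping is essentially known from [10] and from the edge-arrival lower bound of [11], whose instance we reuse. We include it to isolate the effect of sleeping.

Our drift argument follows Blackwell [12] and Neely [13]. The truncation in Theorem 3 resembles the one behind the harmonic-mean constant in [14]. Theorem 5 uses the standard discretization and testing arguments of [15], [16].

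## III. Problem Formulation

### A. Model and Fairness Constraints

There are $N\ge2$ arms. In round $t=0,1,\dots$, the player sees the set $M_t$ of awake arms and a vector $s_t$ of scores. It then selects $U_t\subseteq M_t$ with $|U_t|\le m$, where $m\le N$. Let $y_{t,a}=\mathbb 1\{a\in U_t\}$.

The states $\xi_t=(M_t,s_t)$ are i.i.d. with law $P$. Availability may depend on the scores, as in the applications of [1], where a product that is irrelevant to a user is treated as asleep.

A *stationary policy* maps each state $\xi=(M,s)$ to selection probabilities $y(\xi)\in[0,1]^N$ that vanish outside $M$ and sum to at most $m$. It is *fair* if $\mathbb E[y_a(\xi)]\ge f_a$ for every $a$. The quota vector $\boldsymbol f$ is always assumed *feasible*, meaning that a fair policy exists. It has *slack* $\varepsilon\in(0,1)$ if $\boldsymbol f/(1-\varepsilon)$ is feasible. Every vector strictly inside the feasibility region, as assumed in [1], has some slack.

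### B. Ranking Information

Scores lie in $\{0,1,\dots,J\}$. The ranker is *perfect*: the expected weighted reward of arm $a$ is $g(s_{t,a})$, for an unknown nondecreasing *link* $g:\{0,\dots,J\}\to[0,1]$. In the notation of [1], the player is told the order of the numbers $\omega_ax^{T}\theta_a$ across all arms and contexts, but not their values.

Let $R^*(g)$ be the largest expected reward per round of a fair stationary policy. Let $v_j$ be this optimum for the threshold link $\mathbb 1\{s\ge j\}$. Every link has the form $g(s)=\sum_{j=0}^J\Delta_j\mathbb 1\{s\ge j\}$ with $\Delta_j\ge0$ and $\sum_j\Delta_j\le1$. Therefore

$$R^*(g)\le\sum_{j=0}^J\Delta_jv_j. \tag{1}$$

### C. Performance Ratio

An algorithm is *ranking-only* if it never observes rewards. It has *ratio* $\alpha$ on an instance $(P,\boldsymbol f,m)$ if, for every arm $a$ and every link $g$,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[y_{t,a}]\ge f_a,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_{b\in U_t}g(s_{t,b})\ge\alpha R^*(g).$$

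Our impossibility results allow the algorithm to know $P$.

In two cases a single stationary policy has ratio $1$. If $\boldsymbol f=0$, it plays the highest scores. If each arm has a fixed score, the reward is linear in the vector $q$ of selection rates. The achievable rates form the polymatroid with rank function $S\mapsto\mathbb E\min\{m,|M\cap S|\}$. The vectors $q-\boldsymbol f$ with $q\ge\boldsymbol f$ achievable again form a polymatroid, and its greedy optimum depends only on the order of the scores [3].

## IV. ROFS: Online Selection Algorithm

By (1), it suffices to select scores of at least $j$ at rate $v_j/K$, for all $j$ simultaneously. ROFS treats these requirements as additional constraints.

**Queues.** Each arm has a fairness queue $Q_a$, as in [1], [2]. Each level $j$ has a queue $Z_j\ge1$. The level queues define a surrogate link $G(j)=Z_0+\dots+Z_j$, with $G(-1)=0$.

**Arm selection.** The index of arm $a$ is $w_a=Q_a+G(s_a)$. ROFS plays a set $U^*$ of $\min\{m,|M|\}$ awake arms with the largest indices. Write $W(\xi)=\sum_{a\in U^*}w_a$.

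**Targets.** The values $v_j$ are unknown, so we replace them with dual bounds. A *rounding rule* is a family of nondecreasing functions $\varphi_\tau:[0,\infty)\to[0,\varphi_{\max}]$, indexed by $\tau>0$, which may depend on $\boldsymbol Q$. Define

$$D(\tau,\xi)=\max_{U\subseteq M,\,|U|\le m}\sum_{a\in U}\Big(\mathbb 1\{G(s_a)\ge\tau\}+\varphi_\tau(Q_a)\Big)-\sum_af_a\varphi_\tau(Q_a). \tag{2}$$

The rule has *cost* $K\ge1$ on an instance if, for all values of the queues,

$$\int_0^\infty\mathbb E_\xi D(\tau,\xi)\,d\tau\le K\big(\mathbb E_\xi W(\xi)-\boldsymbol f\cdot\boldsymbol Q\big). \tag{3}$$

Section V gives three explicit rules.

**Algorithm 1** Rank-Only Fair Selection (ROFS)

The inputs are $\boldsymbol f$, a rounding rule and its cost $K$. Start with all $Q_a=0$ and all $Z_j=1$. In each round $t$:

1. Observe $\xi_t$ and play $U_t=U^*$. Let $b_{t,j}=|\{a\in U_t:s_{t,a}\ge j\}|$.
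2. For each $j$, draw $\tau_j$ uniformly from $(G(j-1),G(j)]$ and set $D_{t,j}=D(\tau_j,\xi_t)$.
3. Update $Z_j\leftarrow\max\{Z_j+D_{t,j}/K-b_{t,j},\,1\}$.
4. Update $Q_a\leftarrow\max\{Q_a+f_a-y_{t,a},\,0\}$.

**Remark.** Each round needs $J+2$ top-$m$ selections. Unlike CLFC, the algorithm has no trade-off parameter $V$.

## V. Theoretical Results

### A. Fairness and Reward of ROFS

**Theorem 1.** *Suppose that the rounding rule has cost $K$, and let $C^2=N+(J+1)\big(m^2(1+\varphi_{\max})^2+2\big)$. For every $T\ge1$, every arm $a$ and every link $g$,*

$$\frac1T\sum_{t<T}\mathbb E[y_{t,a}]\ge f_a-\frac C{\sqrt T},\qquad \frac1T\sum_{t<T}\mathbb E\sum_{b\in U_t}g(s_{t,b})\ge\frac{R^*(g)}K-\frac C{\sqrt T}.$$

*In particular, ROFS has ratio $1/K$.*

*Proof.* Condition on the queues at the start of round $t$. Since $\varphi_\tau\ge0$, every fair stationary policy $y$ satisfies

$$\mathbb E_\xi D(\tau,\xi)\ge\mathbb E_\xi\sum_ay_a(\xi)\mathbb 1\{G(s_a)\ge\tau\}\ge0. \tag{4}$$

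For $\tau\in(G(j-1),G(j)]$, the conditions $G(s_a)\ge\tau$ and $s_a\ge j$ are equivalent. Hence

$$\mathbb E D_{t,j}\ge v_j. \tag{5}$$

This interval has length $Z_j$, so (3) and (4) give

$$\sum_jZ_j\,\mathbb E D_{t,j}=\int_0^{G(J)}\mathbb E_\xi D(\tau,\xi)\,d\tau\le K(\mathbb EW-\boldsymbol f\cdot\boldsymbol Q).$$

Also $\sum_aQ_ay_{t,a}+\sum_jZ_jb_{t,j}=W(\xi_t)$. Together these imply

$$\mathbb E\Big[\sum_aQ_a(f_a-y_{t,a})+\sum_jZ_j\big(D_{t,j}/K-b_{t,j}\big)\Big]\le0. \tag{6}$$

Let $L_t=\|\boldsymbol Q_t\|^2+\|\boldsymbol Z_t\|^2$. Since $\sum_af_a\le m$, we have $|D_{t,j}/K-b_{t,j}|\le m(1+\varphi_{\max})$. Using $\max\{z,1\}^2\le z^2+1$ and (6),

$$\mathbb E[L_{t+1}-L_t]\le N+(J+1)\big(m^2(1+\varphi_{\max})^2+1\big).$$

As $L_0=J+1$, we get $\mathbb EL_T\le C^2T$. Thus every queue has mean at most $C\sqrt T$ at time $T$.

The updates give $Q_{T,a}\ge\sum_{t<T}(f_a-y_{t,a})$, which proves the first claim. They also give $Z_{T,j}\ge\sum_{t<T}(D_{t,j}/K-b_{t,j})$. By (5),

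$$\sum_{t<T}\mathbb Eb_{t,j}\ge Tv_j/K-C\sqrt T.$$

Multiply by $\Delta_j$, sum over $j$ and apply (1). □

All our impossibility results for the ratio use the following lemma.

**Lemma 1.** *If every fair stationary policy satisfies $\mathbb E\sum_ay_as_a\le S$, then no ranking-only algorithm has ratio above $S/\sum_{j\ge1}v_j$.*

*Proof.* The selections of a ranking-only algorithm do not depend on the link. The stationary policies $\bar y^{T}(\xi)=\frac1T\sum_{t<T}\mathbb E[y_t\mid\xi_t=\xi]$ lie in a compact set. If the algorithm has ratio $\alpha$, any limit point $y$ is fair and satisfies $\mathbb E\sum_ay_a\mathbb 1\{s_a\ge j\}\ge\alpha v_j$ for all $j$. Sum over $j\ge1$. □

### B. The Exact Ratio under Slack

Let $H_k=\sum_{i=1}^k1/i$, with $H_0=0$.

**Theorem 2.** *Let $0<\varepsilon<1$, $k=\lfloor1/\varepsilon\rfloor$ and*

$$K(\varepsilon)=H_{k-1}+\frac1{k\varepsilon}.$$

*(a) On every instance with slack $\varepsilon$, the rule $\varphi_\tau(z)=\min\{\lfloor z/\tau\rfloor,k-1\}$ has cost $K(\varepsilon)$.*

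*(b) For every $m$ and every $\alpha>1/K(\varepsilon)$, there is an instance with slack $\varepsilon$ on which no ranking-only algorithm has ratio $\alpha$.*

*Proof.* (a) Let $\psi_\tau(z)=\min\{\lfloor z/\tau\rfloor,k\}$. For every awake arm,

$$\mathbb 1\{G(s_a)\ge\tau\}+\varphi_\tau(Q_a)\le\psi_\tau(w_a). \tag{7}$$

Because $\psi_\tau$ is nonnegative and nondecreasing, $U^*$ also maximizes $\sum_{a\in U}\psi_\tau(w_a)$. Therefore

$$D(\tau,\xi)\le\sum_{a\in U^*}\psi_\tau(w_a)-\sum_af_a\varphi_\tau(Q_a). \tag{8}$$

Since $\psi_\tau(z)=\sum_{i=1}^k\mathbb 1\{\tau\le z/i\}$, its integral over $\tau$ is $H_kz$. Likewise, $\varphi_\tau(z)$ integrates to $H_{k-1}z$. Thus

$$\int_0^\infty\mathbb ED\,d\tau\le H_{k-1}(\mathbb EW-\boldsymbol f\cdot\boldsymbol Q)+\frac{\mathbb EW}k.$$

Comparing $U^*$ with a policy whose rates are at least $\boldsymbol f/(1-\varepsilon)$ gives $(1-\varepsilon)\mathbb EW\ge\boldsymbol f\cdot\boldsymbol Q$. Equivalently, $\mathbb EW\le(\mathbb EW-\boldsymbol f\cdot\boldsymbol Q)/\varepsilon$. This proves (3).

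(b) First let $m=1$. The user is a number $u\in\{1,\dots,n\}$ with $\Pr(u\ge z)=1/z$ for $z=1,\dots,n$. The arms are $0,1,\dots,n$. Arm $a$ is awake when $a\le u$, and its score is then $u-a$. Set $f_0=0$ and $f_a=(1-\varepsilon)\Pr(u=a)$ for $a\ge1$.

The policy that plays $a=u$ shows that the instance has slack $\varepsilon$. Every fair policy has expected score at most

$$\mathbb Eu-\sum_aaf_a=\varepsilon H_n. \tag{9}$$

Fix $j\in\{1,\dots,n\}$. To bound $v_j$ from below, define for $z\ge1$

$$e(z)=\frac1z-\frac1{z+j},\qquad F(z)=\sum_{l\ge0}\min\Big\{\frac\varepsilon{z+lj},\,e(z+lj)\Big\}.$$

The function $F$ is nonincreasing. Since $\sum_{l\ge0}e(z+lj)=1/z$, we have

$$\frac1z-F(z)=\sum_{l\ge0}\frac1{z+lj}\Big(\frac j{z+(l+1)j}-\varepsilon\Big)^+,$$

which is nonnegative and also nonincreasing. Hence $0\le F(z)-F(z+1)\le\Pr(u=z)$ for integers $1\le z<n$.

We can therefore mark users at random so that $\Pr(u=z,\text{ marked})=F(z)-F(z+1)$ for $j\le z<n$, with no other user marked. Put $u'=u-j$ for marked users and $u'=u$ for the rest. For $z=1,\dots,n$,

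$$\Pr(u'\ge z)=\frac1z-\Pr(\text{marked},\,z\le u<z+j)\ge\frac1z-\big(F(z)-F(z+j)\big)\ge\frac{1-\varepsilon}z.$$

So $u'$ stochastically dominates the distribution with mass $f_a$ at each $a\ge1$ and mass $\varepsilon$ at $0$. By monotone coupling, we can play an arm $A\le u'$ with that distribution. This arm is awake, the policy is fair, and every marked user receives a score of at least $j$. Consequently, $v_j\ge F(j)-F(n)\ge F(j)-1/n$.

Since $\frac1{k+1}<\varepsilon\le\frac1k$,

$$F(j)=\frac1j\sum_{i\ge1}\min\Big\{\frac\varepsilon i,\frac1{i(i+1)}\Big\}=\frac1j\Big(\varepsilon H_{k-1}+\frac1k\Big)=\frac{\varepsilon K(\varepsilon)}j.$$

Thus $\sum_{j\ge1}v_j\ge\varepsilon K(\varepsilon)H_n-1$. For large $n$, Lemma 1 and (9) bound the ratio by $\varepsilon H_n/(\varepsilon K(\varepsilon)H_n-1)$, which tends to $1/K(\varepsilon)$.

For general $m$, replace each arm by $m$ copies with the same score, availability and quota. Both (9) and the lower bounds on $v_j$ are multiplied by $m$. □

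**Remark.** We have $K(\varepsilon)=\ln(1/\varepsilon)+O(1)$. The simple alternative, which follows the ranker in an $\varepsilon$ fraction of the rounds and serves the quotas in the rest, guarantees only $\varepsilon$. That guarantee is optimal exactly when $\varepsilon\ge1/2$. At slacks of $10\%$ and $1\%$, ROFS guarantees $26.1\%$ and $16.2\%$ (rounded).

The hard instance is a natural one for the model of [1]. The score is linear in the two-dimensional context $(u,1)$, and an arm sleeps exactly when its score would be negative.

### C. Quotas without Slack

Quotas can lie on the boundary of the feasibility region. In the second experiment of [1], one quota equals the probability that its arm is awake. The number of arms then controls the loss.

**Theorem 3.** *(a) There is a rounding rule with $\varphi_{\max}\le4N$ whose cost on every instance with $N$ arms is at most $\ln N+\ln(1+\ln N)+2$.*

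*(b) For every $m<N$, there is an instance on which no ranking-only algorithm has ratio above $1/(H_{N-m+1}-1)$.*

*(c) Fix $p\in(0,1)$ and $m=1$. Suppose each arm is awake with probability $p$, independently of the other arms and of the scores. There are instances of this kind on which no ranking-only algorithm has ratio above $(1+o(1))/\ln N$ as $N\to\infty$.*

*Proof.* Let $\delta=1/(N(1+\ln N))$. For $x>0$, let $h(x)$ be the distance from $x$ to the largest element of $\{0,Q_1,\dots,Q_N\}$ strictly below $x$. Define

$$\varphi_\tau(z)=\frac1{(1-N\delta)\tau}\int_0^z\mathbb 1\{\delta\tau<h(x)\le\tau\}\,dx.$$

The set $\{h\le\tau\}$ has measure at most $(N+1)\tau$, so $\varphi_\tau\le(N+1)(1+1/\ln N)\le4N$.

On $(Q_a,Q_a+\tau]$ we have $h\le\tau$ everywhere, and $h\le\delta\tau$ on a set of measure at most $N\delta\tau$. Hence $\varphi_\tau(Q_a+\tau)\ge\varphi_\tau(Q_a)+1$. It follows that (7) and (8) hold with $\psi_\tau=\varphi_\tau$.

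A point $x$ contributes to $\varphi_\tau$ exactly when $h(x)\le\tau<h(x)/\delta$. By Tonelli's theorem, $\int_0^\infty\varphi_\tau(z)\,d\tau=Kz$, where

$$K=\frac{\ln(1/\delta)}{1-N\delta}=\Big(1+\frac1{\ln N}\Big)\big(\ln N+\ln(1+\ln N)\big)\le\ln N+\ln(1+\ln N)+2.$$

Integrating (8) gives (3) and proves (a). Parts (b) and (c) are proved in Appendix A. □

### D. Arms That Never Sleep

**Theorem 4.** *Suppose all arms are always awake. There is a rounding rule with cost $3$, and with cost $2$ if $m=1$. For no $m$ can a ratio above $1/2$ be guaranteed.*

*Proof.* Let $I$ be a set of $m$ arms with the longest queues, and let $Q^\circ=\min_{a\in I}Q_a$. Put

$$\varphi_\tau(z)=\mathbb 1\{0\le Q^\circ-\tau/2<z\}+\mathbb 1\{z\ge Q^\circ+\tau/2\},\qquad\psi_\tau(z)=\varphi_\tau(\max\{z,Q^\circ\}).$$

Then $\int_0^\infty\varphi_\tau(z)\,d\tau=2z$.

We claim that (7) holds whenever $Q_a\le Q^\circ$. If $G(s_a)<\tau$, this follows from monotonicity. Suppose $G(s_a)\ge\tau$.

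- If $Q_a\le Q^\circ-\tau/2$, then $\varphi_\tau(Q_a)=0$ and $\psi_\tau\ge1$.
- Otherwise $w_a>Q^\circ+\tau/2$, so the second indicator rises from $0$ at $Q_a$ to $1$ at $w_a$.

This proves the claim. Hence (8) holds after adding $\sum_{a:Q_a>Q^\circ}\mathbb 1\{G(s_a)\ge\tau\}$ to its right side.

All of $I$ is awake, so every $a\in U^*$ has $w_a\ge Q^\circ$ and $\psi_\tau(w_a)=\varphi_\tau(w_a)$. The right side of (8) therefore integrates to $2(W-\boldsymbol f\cdot\boldsymbol Q)$. The added sum is empty if $m=1$. In general, its integral is at most

$$\sum_{a\in I}G(s_a)\le W-\sum_{a\in I}Q_a\le W-\boldsymbol f\cdot\boldsymbol Q,$$

where the last step uses $f_a\le1$ and $\sum_af_a\le m$. The impossibility statement is proved in Appendix B. □

**Remark.** By Theorem 3(c), the constant guarantee disappears for any fixed positive probability of sleeping.

### E. The Regret of Learning the Link

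Now let the player observe the rewards of the selected arms. They lie in $[0,1]$ and are conditionally independent with means $g(s_{t,a})$. Call $g$ *smooth* if $g(j)-g(j-1)\le1/J$ for all $j\ge1$. The regret is $TR^*(g)$ minus the expected total reward. The shortfall is $\sum_a(f_aT-\sum_{t<T}\mathbb Ey_{t,a})^+$.

When $P$ is known, Section III-C gives zero regret and zero shortfall if there are no quotas or no contexts.

**Theorem 5.** *(a) If $P$ is known and $T\ge\max\{m^2,2\}$, some algorithm has zero shortfall and regret $O\big((mT)^{2/3}\ln^{1/3}(mT)\big)$ for every smooth link.*

*(b) For all $m$ and $T$, there is an instance with $2m$ arms, no sleeping and slack $1/2$ on which every algorithm satisfies, for some smooth link,*

$$\text{regret}+\tfrac14\,\text{shortfall}\ge(mT)^{2/3}/81.$$

The proof is in Appendix C.

## VI. Conclusions

A perfect ranker solves the contextual problem and the fair problem separately, but not their combination. We determined its worst-case value exactly as a function of the slack, and to leading order as a function of the number of arms. ROFS attains both guarantees with virtual queues and no reward feedback. Two gaps remain in the ratio: the additive $\ln\ln N$ term in Theorem 3, and the constant for $m>1$ in Theorem 4.

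## VII. Appendix

### A. Proof of Theorem 3(b) and (c)

*Part (b).* Let $n=N-m+1$, and let $u$ be uniform on $\{1,\dots,n\}$. Arms $0,\dots,n-1$ have quota $1/n$. Arm $a$ is awake when $a\le u$, with score $u-a$. The other $m-1$ arms are always awake and have quota $1$ and score $0$.

A fair policy always plays those $m-1$ arms, which leaves one slot. Its expected score is therefore at most $\mathbb Eu-(n-1)/2=1$.

Fix $j\in\{1,\dots,n\}$ and divide the users into consecutive blocks of length $j$. In each full block, the last user $u$ receives arm $u-j$, and every other user $u$ receives arm $u$. A user $u$ beyond the full blocks receives arm $u-1$. Each of the $n$ arms is assigned to exactly one user, so this policy is fair and $v_j\ge\lfloor n/j\rfloor/n$. Hence $\sum_{j\ge1}v_j\ge H_n-1$, and Lemma 1 applies.

*Part (c).* Let $N$ be large, and put $\beta=1-p$, $r=\lceil3\ln N/p\rceil$ and $j_0=\lceil r\ln N\rceil$. Then $\beta^r\le N^{-3}$. The arms are $1,\dots,N$. Let $L$ be the smallest awake arm, with $L=\infty$ if all are asleep. For a small $\eta>0$, set

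$$f_a=p\beta^{a-1}-\eta\,\mathbb 1\{a=1\}.$$

For each $j$ with $j_0\le j<N$, and each arm $a\in\{1+j,1+2j,\dots\}$, create a user type $(a,j)$ of probability $\eta/(p\beta^{a-j-1})$. This type gives score $j$ to arm $a$ and score $0$ to all other arms. The remaining users are *plain* and give score $0$ to every arm. Choose $\eta\le p^2\beta^N/2$ small enough that plain users have probability at least $1/2$.

Write $A$ for the arm played. Events and expectations involving $A$ count only rounds in which an arm is played.

*1) Lower bound on $v_j$.* Fix $j$ with $j_0\le j<N$. Play $L$, with one exception: play $a$ when the type is $(a,j)$, arm $a$ is awake and $L\ge a-j$. For each $a$, this event has probability exactly $\eta$.

The intervals $[a-j,a-1]$ are disjoint, so $\Pr(L\le i<A)\le\eta$ for every $i$. The total rate of arms $1,\dots,i$ thus exceeds their total quota by

$$\sigma_i=\eta-\Pr(L\le i<A)\in[0,\eta].$$

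For $i<N$, the event that the user is plain, $L=i$ and arm $i+1$ is awake has probability at least $\eta$. On a part of this event of probability $\sigma_i$, play $i+1$ instead of $i$. This removes the surplus of the $i$-th prefix and changes no other prefix sum.

Arms $1,\dots,N-1$ now meet their quotas exactly, and arm $N$ exceeds its quota. Hence $v_j\ge\eta\lfloor(N-1)/j\rfloor$. Since $j_0=O(\ln^2N)$,

$$\sum_{j\ge1}v_j\ge(1-o(1))\,\eta N\ln N.$$

*2) Upper bound on the expected score.* Every fair policy satisfies

$$\Pr(L\le i<A)\le\Pr(L\le i)-\Pr(A\le i)\le\eta.$$

Summing over $i$ gives $\mathbb E[A-L]\le N\eta$.

A positive score $j$ is earned only when the type is $(a,j)$ and $A=a$. For a given type, the probability that this happens with $L\ge a-j+r$ is at most $\eta\beta^r$. There are at most $N^2$ types and each score is at most $N$, so these rounds contribute at most $\eta$ in total.

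In every other round with score $j>0$, we have $A-L>j-r\ge j(1-1/\ln N)$. The expected score is therefore at most

$$\frac{N\eta}{1-1/\ln N}+\eta=(1+o(1))N\eta.$$

Lemma 1 completes the proof. □

### B. Proof of the Impossibility Statement in Theorem 4

We use the instance of [11], first with $m=1$. Let $n$ be even and $u$ uniform on $\{1,\dots,n\}$. Arms $1,\dots,n$ have quota $1/n$ and score $(n+2-u-a)^+$.

For $1\le j\le n$, give arm $n+2-j-u$ to each user $u\le n+1-j$, and arm $u$ to each remaining user. This policy is fair, so $v_j\ge(n+1-j)/n$ and $\sum_{j\ge1}v_j\ge(n+1)/2$.

The score is at most $(n/2+1-u)^++(n/2+1-a)^+$. Under a fair policy both the user and the played arm are uniform, so the expected score is at most $(n+2)/4$. Lemma 1 bounds the ratio by $(n+2)/(2n+2)$, which tends to $1/2$.

For general $m$, take $m$ copies of each arm. Both bounds are multiplied by $m$. □

### C. Proof of Theorem 5

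*Part (a).* Let $n=mT$, $\Lambda=2\ln n$ and $B=\lceil(n/\Lambda)^{1/3}\rceil\le n$. Group the scores into $B$ bins by dividing the range of $s/J$ into equal intervals. A smooth link varies by at most $1/B$ within a bin.

A bin with $c$ observations from earlier rounds, with average $\hat g$, receives the index $\min\{1,\hat g+1/B+\sqrt{\Lambda/c}\}$. The index is $1$ if $c=0$. In each round, follow a fair stationary policy that maximizes the expected sum of indices. The shortfall is then zero.

Apply the Azuma–Hoeffding inequality to each bin and each $c\le n$. With probability at least $1-2/n^2$, at all times and for every score $s$, the index of its bin lies between $g(s)$ and $g(s)+2/B+2\sqrt{\Lambda/c}$. By optimism, the regret is at most $O(1)$ plus the expected total excess of index over mean reward on the played arms.

For $i>2m$, the $i$-th observation of a bin is taken when $c\ge i-m\ge i/2$. On the event above, the Cauchy–Schwarz inequality bounds the total excess by

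$$2mB+2n/B+4\sqrt{2\Lambda Bn}.$$

Since $T\ge m^2$ gives $m\le n^{1/3}$, this is $O(n^{2/3}\Lambda^{1/3})$.

*Part (b).* Let $B$ be the smallest even integer with $B^3\ge2mT$, so that $B\le2(2mT)^{1/3}$. Let $\Delta=1/(8B)$ and $J=2B-1$. The context $x$ is uniform on $\{0,\dots,B-1\}$. There are $m$ *low* arms with score $x$ and quota $1/2$, and $m$ *high* arms with score $x+B$ and quota $0$.

Draw the pairs $(\sigma_{2i},\sigma_{2i+1})$, for $0\le i<B/2$, independently and uniformly from $\{(1,-1),(-1,1)\}$. Put $\sigma_s=0$ for $s\ge B$. Rewards are Bernoulli with mean

$$g(s)=\tfrac14+(2s+1+\sigma_s)\Delta.$$

Consecutive differences lie in $[0,1/(2B)]$, so $g$ is a smooth link. The low arms have means in $[1/4,1/2]$, and $g(x+B)-g(x)=\frac14-\sigma_x\Delta$.

Let $\ell_t$ be the number of low arms played in round $t$. Compare the algorithm with the fair policy that plays all low arms when $\sigma_x=1$ and all high arms otherwise. This gives

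$$\text{regret}+\tfrac14\Big(\frac{mT}2-\mathbb E\sum_t\ell_t\Big)\ge\Delta\Big(\frac{mT}2-\mathbb E\sum_t\sigma_{x_t}\ell_t\Big). \tag{10}$$

The bracket on the left is at most the shortfall.

Fix all pairs of signs but one, and compare the two choices for that pair. In expectation, at most $2mT/B$ observed rewards are affected. Each contributes at most $(2\Delta)^2/(3/16)=1/(3B^2)$ to the Kullback–Leibler divergence. The total is at most $1/3$, so by Pinsker's inequality the two laws of the history are within total variation $1/2$.

Given the history before round $t$, consider the difference between the expected values of $\ell_t$ at the two contexts of the pair. It lies in $[-m,m]$, and each context has probability $1/B$. Averaged over the two choices of signs, the pair therefore contributes at most $m/(2B)$ to $\mathbb E[\sigma_{x_t}\ell_t]$.

Summing over the $B/2$ pairs gives at most $m/4$. For some choice of signs, the right side of (10) is thus at least

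$$\frac{\Delta mT}4=\frac{mT}{32B}\ge\frac{(mT)^{2/3}}{81}.\qquad\square$$
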